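# ON THE OPTIMAL COST OF NEWTON-TYPE METHODS IN BANACH SPACES: SUPERREFLEXIVITY AND THE SQUARE-ROOT BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the evaluations of an operator and its derivative that are needed to solve a nonlinear equation in a real Banach space. The hypotheses are a Lipschitz condition with constant $L$, a center-Lipschitz condition with constant $L_0$, and $L_0\eta\le 1/2$, where $\eta$ bounds the first Newton step. Up to logarithmic factors in $L/L_0$ and the accuracy, $(L/L_0)^{1/2}$ evaluations suffice in every space. We prove that a randomized method can lower the exponent $1/2$ if and only if the space is superreflexive. No change of norm is involved. If the modulus of convexity has power type $q$, a deterministic method attains the exponent $q/(2q+1)$, which is optimal in infinite-dimensional $L^q$ for $2<q<\infty$. The cost of linear algebra is not counted.

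*Mathematics Subject Classification.* 65J15, 65Y20, 47H06, 46B20.

*Key words and phrases.* Newton-type method, center-Lipschitz condition, semilocal convergence, oracle complexity, accretive operator, superreflexive space.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $F$ be a Fréchet-differentiable operator from a ball of $X$ into $Y$. We ask how much work it takes to approximate a solution $x^\star$ of

$$F(x)=0. \tag{1.1}$$

Argyros and Hilout [1] study the two-step scheme

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-z_n, \tag{1.2}$$

in which the correction $z_n$ may depend on all earlier iterates. They bound $\|z_n\|$ by a power of the Newton step, and assume

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta, \tag{1.3}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|, \tag{1.4}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|. \tag{1.5}$$

Their aim is to profit from the fact that $L_0$ can be much smaller than $L$. Their criterion for Newton's method [1, (3.9)] nevertheless forces $L\eta\le2$. Yet if (1.4) and (1.5) hold on the closed ball $\overline U(x_0,1/L_0)$, a solution exists as soon as

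$$L_0\eta\le\tfrac12, \tag{1.6}$$

however large $L$ is. These are our hypotheses throughout.

Once the bound on $z_n$ is dropped, every iteration in the open ball has the form (1.2). It is then natural to look for the best corrections on the whole range (1.6). Put

$$\kappa=L/L_0\ge1,\qquad \delta=\sqrt{1-2L_0\eta},\qquad \Delta=\max\{\delta,\varepsilon\},$$

where $0<\varepsilon\le1/2$ is the required accuracy.

A *method* knows the space and the constants. It evaluates the pair $(F,F')$ at adaptively chosen points of the ball, and returns a point $x$ of the ball with $L_0\|x-x^\star\|\le\varepsilon$. Its *cost* is the number of evaluations for the worst $F$. All other operations are free. A *randomized* method must also always return a correct answer, and its cost is the expected number of evaluations for the worst $F$. For each $F$, its points are assumed to be strongly measurable functions of the random seed.

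Let $N_X(\kappa,\delta,\varepsilon)$ be the infimum of the costs of all methods, randomized ones included, and set

$$\theta(X)=\limsup_{\kappa\to\infty}\frac{\log(1+N_X(\kappa,0,1/\kappa))}{\log\kappa}.$$

Majorizing sequences give the same estimates in all Banach spaces. The optimal cost turns out to depend on the space.

| Space $X$ | Exponent | Method giving the upper bound |
|---|---|---|
| not superreflexive | $\theta(X)=1/2$ | deterministic |
| superreflexive, with any norm | $\theta(X)<1/2$ | randomized |
| modulus of convexity of power type $q$ | $\theta(X)\le q/(2q+1)$ | deterministic |
| infinite-dimensional $L^q$, $2<q<\infty$ | $\theta(X)=q/(2q+1)$ | deterministic |

A space is superreflexive exactly when it has an equivalent uniformly convex norm [6], [8], [12]. The second row cannot be obtained from the third by renorming, because a change of norm can destroy (1.6).

The closest earlier results concern monotone problems in Euclidean space. There, Chen et al. [4] obtained the exponent $1/2$ for second-order methods, and the optimal exponent $2/5$ was reached in [9], [14], [15]. Our Proposition 2.4 uses the same general plan of proximal steps solved by second-order corrections, and for $q=2$ it gives their exponent.

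We also use several classical ideas:

- the damped Newton step, in the form given by Polyak and Tremba [13];
- the behavior of resolvents in uniformly convex spaces [3];
- the link between differentiable semigroup orbits and the generator [5];
- the approximate linearity of Lipschitz curves in superreflexive spaces [2];
- the resisting oracles of Nemirovsky and Yudin [11], and James's triangular systems [8].

The main new ingredients are a random multiscale choice of step lengths (Proposition 2.6), and hard equations that can be built in every non-superreflexive space (Theorem 3.3).

Section 2 constructs the methods and Section 3 proves the lower bounds. Section 4 collects consequences and special cases.

## 2. Semilocal convergence analysis and upper bounds

Write $B_X$ for the closed unit ball, and $\ell(t)=\log\log(t+16)$. Replacing $F$ by $x\mapsto L_0F'(x_0)^{-1}F(x_0+x/L_0)$, we may work in the class $\mathcal K(\kappa,\delta)$ of operators $F:B_X\to X$ such that

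$$\|F(0)\|\le\eta:=\frac{1-\delta^2}{2},\qquad \|F'(x)-I\|\le\|x\|,\qquad \|F'(x)-F'(y)\|\le\kappa\|x-y\|.$$

Integration along a segment gives

$$\|x-y-F(x)+F(y)\|\le\tfrac12(\|x\|+\|y\|)\,\|x-y\|. \tag{2.1}$$

We begin with the classical result on the modified Newton method; compare [10].

**Lemma 2.1.** *Each $F\in\mathcal K(\kappa,\delta)$ has exactly one zero $x^\star$ in $B_X$, and $\|x^\star\|\le1-\delta$. The iteration $x_0=0$, $x_{n+1}=x_n-F(x_n)$ reaches the error $\varepsilon$ within $1+2\Delta^{-1}\log(1/\varepsilon)$ steps.*

*Proof.* Let $t_0=0$ and $t_{n+1}=\eta+t_n^2/2$, so that $t_n$ increases to $1-\delta$. By (2.1) and induction, $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$. Hence $x_n$ tends to a zero $x^\star$, and $\|x_n-x^\star\|\le e_n:=1-\delta-t_n$. The count follows from $e_{n+1}=e_n(1-\delta-e_n/2)$.

For $\delta>0$, uniqueness follows from (2.1). For $\delta=0$, (2.1) and induction give $\|y-x_n\|\le1-t_n\to0$ for every zero $y\in B_X$. □

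A functional $\varphi$ *norms* $v$ if $\|\varphi\|=1$ and $\varphi(v)=\|v\|$. For $\mu>0$, a bounded linear operator $A$ is *$\mu$-accretive* if $\varphi(Av)\ge\mu\|v\|$ whenever $\varphi$ norms $v$. This holds, for example, if $\|I-A\|\le1-\mu$. It implies $\|(A+\sigma I)v\|\ge(\mu+\sigma)\|v\|$ for $\sigma\ge0$. By continuation from large $\sigma$, all these operators $A+\sigma I$ are invertible.

We write $G\in\mathcal S(\mu,L)$ on a ball if $G'$ is $L$-Lipschitz there and every $G'(x)$ is $\mu$-accretive. In that case

$$\|G(x)-G(y)\|\ge\varphi(G(x)-G(y))\ge\mu\|x-y\|\quad\text{if $\varphi$ norms } x-y. \tag{2.2}$$

**Lemma 2.2** (compare [13]). *Let $G\in\mathcal S(\mu,L)$ on $\overline U(w_0,2\|G(w_0)\|/\mu)$. Define*

$$h_j=\frac{L\|G(w_j)\|}{\mu^2},\qquad \lambda_j=\frac1{\max\{1,h_j\}},\qquad w_{j+1}=w_j-\lambda_jG'(w_j)^{-1}G(w_j).$$

*The iterates stay in the ball and converge to a zero, and $h_{j+1}\le(1-\lambda_j/2)h_j$. If $h_0\le1$, all steps are Newton steps and $h_{j+1}\le h_j^2/2$.*

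*Proof.* Put $r_j=\|G(w_j)\|$, and assume inductively that $\|w_j-w_0\|\le2(r_0-r_j)/\mu$. The next step has length at most $\lambda_jr_j/\mu$, so it stays in the ball. Taylor's formula gives

$$r_{j+1}\le(1-\lambda_j+\lambda_j^2h_j/2)\,r_j\le(1-\lambda_j/2)\,r_j.$$

The step length is therefore at most $2(r_j-r_{j+1})/\mu$. This continues the induction and shows that the iterates converge. Since $\lambda_j\ge\lambda_0$, we have $r_j\to0$. □

Our methods are assembled from solutions of the following problem.

**Problem $P(M)$**, $M\ge1$. *Given $G\in\mathcal S(1,M)$ on $\overline U(0,3)$ with $\|G(0)\|\le1$, find a point $x$ of this ball with $\|G(x)\|\le1/2$, and evaluate $(G,G')$ there.*

Lemma 2.2 solves $P(M)$ at cost at most $4M$, because $\lambda_j\ge1/M$.

More generally, let $G\in\mathcal S(\mu,L)$ on $\overline U(w,3r/\mu)$ and $\|G(w)\|\le r$. The operator $x\mapsto G(w+rx/\mu)/r$ is an instance of $P(M)$ for every $M\ge\max\{1,Lr/\mu^2\}$. Solving it gives a point with residual at most $r/2$. We call this a *halving with parameter $Lr/\mu^2$*.

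The next lemma exploits a starting point that is close to the zero, even if its residual is large.

**Lemma 2.3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $G(y)=0$, $e=\|p-y\|$, and $G\in\mathcal S(\nu,L)$ on $\overline U(y,64e)$. Let $1/3\le\theta\le1$, and suppose that $P(M)$ can be solved at cost at most $C_*M^\theta$ whenever $1\le M\le16Le/\nu$. Then, starting from $p$ and without knowing $e$, one finds a point with $\|G(x)\|\le\tau\nu^2/L$, for any given $\tau>0$, at cost at most*

$$C_0C_*(Le/\nu)^\theta+C_0\,\ell(1/\tau).$$

*The procedure is deterministic if the solvers of $P(M)$ are.*

*Proof.* We may assume $G(p)\ne0$. The vector $d(\sigma)=-(G'(p)+\sigma I)^{-1}G(p)$ is nonzero, continuous and bounded for $\sigma\ge0$. So there is $\sigma_0>0$ with $\sigma_0=L\|d(\sigma_0)\|$. Put $d=d(\sigma_0)$.

Write $G(p)=G'(p)(p-y)+R$, where $\|R\|\le Le^2/2$. Then

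$$d=y-p+(G'(p)+\sigma_0I)^{-1}\big(\sigma_0(p-y)-R\big).$$

Thus $\|d\|\le2e+e^2/(2\|d\|)$, which gives $\|d\|\le3e$ and $\sigma_0\le3Le$.

Set $\sigma_j=2^{-j}\sigma_0$ and $G_j(x)=G(x)+\sigma_j(x-p)$. Then $G_j\in\mathcal S(\sigma_j,L)$, and (2.2) gives

$$\|x-y\|\le e+\|G_j(x)\|/\sigma_j. \tag{2.3}$$

We construct points $w_j$ with $\|G_j(w_j)\|\le\sigma_j^2/L$. By Taylor's formula, $w_0=p+d$ is such a point. By (2.3), each such point satisfies $\|w_j-p\|\le5e$.

If $\sigma_j\ge2\nu$, we have

$$\|G_{j+1}(w_j)\|\le3\sigma_je+5\sigma_{j+1}e=11\sigma_{j+1}e.$$

Apply halvings to $G_{j+1}$, each with the current residual as $r$, for as long as the parameter exceeds $1$. The result is $w_{j+1}$. The successive parameters are at most $2^{-i}\cdot11Le/\sigma_{j+1}$, for $i=0,1,\dots$. By (2.3), all the balls used lie in $\overline U(y,45e)$.

At the first $j$ with $\sigma_j<2\nu$, we have $\|G(w_j)\|\le8\sigma_je\le16\nu e$. Apply halvings to $G$ itself, with $\mu=\nu$, for as long as the parameter exceeds $1$. The parameters are at most $2^{-i}\cdot16Le/\nu$, and the balls lie in $\overline U(y,64e)$. Finish with $O(\ell(1/\tau))$ Newton steps, by Lemma 2.2.

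Since $\sum_{i\ge0}2^{-i\theta}<5$, the halvings cost at most $(11\cdot25+16\cdot5)\,C_*(Le/\nu)^\theta$ in total. For randomized solvers, the bound for each call is applied conditionally on the past. □

We now introduce implicit steps. Let $G$ be an instance of $P(M)$, let $\|G(x)\|\le1$, and let $0<s\le2^{-8}$. Then $\|x\|\le2$ by (2.2). The operator

$$H(w)=G(w)+(w-x)/s$$

belongs to $\mathcal S(1/s,M)$. By Lemma 2.2 and (2.2) it has a unique zero, denoted $J_sx$.

Put $g=G(x)$ and $\hat g=G(J_sx)=(x-J_sx)/s$. If $\varphi$ norms $\hat g$, then (2.2) gives $\varphi(g)\ge(1+s)\|\hat g\|$. Hence

$$\|\hat g\|\le\frac{\|g\|}{1+s},\qquad \|\hat g\|\le\Big\|\frac{g+\hat g}2\Big\|. \tag{2.4}$$

For $0<\xi\le s/16$, a *$\xi$-step of length $s$* from $x$ leads to a point $x^+$ with $\|H(x^+)\|\le\xi$. By (2.2) and (2.4),

$$\|x^+-J_sx\|\le s\xi,\qquad \|G(x^+)-\hat g\|\le2\xi,\qquad \|G(x^+)\|\le1,\qquad \|x^+-x\|\le s. \tag{2.5}$$

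In particular, such steps can be iterated.

Suppose we have a *predictor* $p$ with $\|p-x\|\le s$. Then $e=\|p-J_sx\|\le2s$, so $\overline U(J_sx,64e)\subset\overline U(0,3)$. Lemma 2.3 computes a $\xi$-step at cost at most

$$C_0C_*(Mse)^\theta+C_0\,\ell\big(1/(s^2\xi)\big). \tag{2.6}$$

It only calls problems $P(M')$ with $M'\le32Ms^2<M/2$.

The modulus of convexity of $X$ has *power type* $q\in[2,\infty)$ if, for some $c_X>0$,

$$\|(u+v)/2\|\le1-c_X\|u-v\|^q\qquad(u,v\in B_X). \tag{2.7}$$

**Proposition 2.4.** *A deterministic method solves $P(M)$ at cost at most $CM^\theta\ell(M)$. In every Banach space one may take $\theta=1/2$, with $C$ absolute. Under (2.7) one may take $\theta=q/(2q+1)$, with $C$ depending on $q$ and $c_X$.*

*Proof.* In the general case put $1/q=0$, so that $\theta(2+1/q)=1$ in both cases. Let $s=2^{-8}M^{-\theta}$ and $\xi=s/16$. Starting from $x_0=0$, take $\xi$-steps of length $s$ until the residual is at most $1/2$. Write $g_i=G(x_i)$ and $\hat g_i=G(J_sx_i)$, and use the predictor $x_i-sg_i$. Its error is $s\|g_i-\hat g_i\|$.

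While $\|g_i\|>1/2$, (2.4) gives $\|g_i\|-\|\hat g_i\|\ge s/4$. By (2.5),

$$\|g_i\|-\|g_{i+1}\|\ge\tfrac12(\|g_i\|-\|\hat g_i\|)\ge s/8.$$

There are thus at most $8/s$ steps, and $\sum_i(\|g_i\|-\|\hat g_i\|)\le2$.

Under (2.7), take $u=g_i/\|g_i\|$ and $v=\hat g_i/\|g_i\|$. The second inequality in (2.4), together with $\|g_i\|\le1$, yields

$$c_X\|g_i-\hat g_i\|^q\le\|g_i\|-\|\hat g_i\|.$$

Hölder's inequality now gives $\sum_i\|g_i-\hat g_i\|\le Cs^{1/q-1}$. In the general case this bound holds because each term is at most $2$.

Apply (2.6) with the solver of Lemma 2.2, that is, with exponent $1$ and $C_*=4$. The total cost is at most

$$C\big(Ms^{1+1/q}+s^{-1}\ell(M)\big)\le C'M^\theta\ell(M).\qquad\square$$

Without uniform convexity, the differences $g_i-\hat g_i$ need not be small on average. The substitute is the following lemma: if a chain of short steps is almost straight, then a single long step follows the same line.

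**Lemma 2.5.** *Let $G$, $x$, $s$ be as above, let $k\ge1$ be an integer, and let $\xi\le1/k$. Divide $[0,s]$ into $k^3$ equal intervals, and let $0=t_0<t_1<\dots<t_n=s$ include all the division points. Let $x_0=x$, and obtain $x_i$ from $x_{i-1}$ by a $\xi$-step of length $t_i-t_{i-1}$. Suppose that the difference quotients of this chain over the $k^3$ intervals have mutual distances at most $k^{-3}$. Then, with $v=(x_n-x)/s$,*

$$\|J_\sigma x-x-\sigma v\|\le25s/k\qquad(\sigma=s/k,\,2s/k,\dots,s).$$

*Proof.* Put $h=s/k$, $r=s/k^2$ and $\zeta=3s/k^3$. By (2.5), all difference quotients have norm at most $1$. The hypothesis therefore gives $\|x_i-x-t_iv\|\le\zeta$ for all $i$.

Let $y=J_\sigma x$, $w(t)=x+tv-y$ and $b(t)=\|w(t)\|$. The function $b$ is $1$-Lipschitz on $\mathbb R$, and we must bound $b(\sigma)$.

Let $a_i=\|x_i-y\|$, and let $\varphi_i$ norm $x_i-y$. By (2.2), $\varphi_i(G(x_i))\ge\varphi_i(G(y))$. Also $-G(y)=v-w(\sigma)/\sigma$. Hence

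$$\frac{a_i-a_{i-1}}{t_i-t_{i-1}}\le\frac{\varphi_i(x_i-x_{i-1})}{t_i-t_{i-1}}\le\varphi_i(v)-\frac{\varphi_i(w(\sigma))}\sigma+\xi. \tag{2.8}$$

Consider the indices with $\sigma-h<t_i\le\sigma$. For these, $\|w(\sigma)-(x_i-y)\|\le\zeta+h$, so

$$\varphi_i(w(\sigma))\ge b(\sigma)-2\zeta-2h.$$

Moreover, for $t\in[t_{i-1},t_i]$,

$$r\varphi_i(v)=\varphi_i\big(w(t_i+r)-w(t_i)\big)\le b(t_i+r)-b(t_i)+2\zeta\le b(t+r)-b(t)+3\zeta.$$

Multiply (2.8) by $t_i-t_{i-1}$ and sum over these indices:

$$b(\sigma)-b(\sigma-h)-2\zeta\le\int_{\sigma-h}^\sigma\frac{b(t+r)-b(t)}r\,dt+\frac{3h\zeta}r-\frac h\sigma\big(b(\sigma)-2\zeta-2h\big)+h\xi.$$

The integral is at most $b(\sigma)-b(\sigma-h)+r$. Consequently

$$b(\sigma)\le2\zeta+2h+s\Big(\frac{2\zeta+r}h+\frac{3\zeta}r+\xi\Big)\le\frac{25s}k.\qquad\square$$

**Proposition 2.6.** *If $X$ is superreflexive, there are $\theta\in[1/3,1/2)$ and $C_*$, depending only on $X$ and its norm, such that a randomized method solves $P(M)$ at cost at most $C_*M^\theta$ for every $M\ge1$.*

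*Proof.* **Constants.** Fix an integer $m\ge22C_0$, and put $k=50m^3$. Take an equivalent uniformly convex norm $|\cdot|\le\|\cdot\|$. It is used only in the analysis. There is $c>0$ such that

$$k^{-3}\sum_{i=1}^{k^3}|v_i|^2\ge\Big|k^{-3}\sum_{i=1}^{k^3}v_i\Big|^2+c \tag{2.9}$$

whenever all $v_i\in B_X$ and $\|v_i-v_j\|>k^{-3}$ for some pair. Indeed, $|\cdot|^2$ is uniformly convex on bounded sets, so replacing both members of the pair by their midpoint lowers the left side by a fixed amount. Jensen's inequality then gives (2.9).

Choose $\alpha\in(0,1)$ with $\alpha/(1-\alpha)\le c/m$, and an integer $K\ge1$ with $(1-\alpha)^K\le1/m$. Put

$$s_*=2^{-8}k^{-3K},\qquad \xi=\frac{s_*}{16m}.$$

Finally, choose $\theta\in[1/3,1/2)$ so close to $1/2$ that $t^{2\theta}\le2t$ for all $t\ge s_*/m$.

We use induction on $\lfloor\log_2M\rfloor$. The method for $P(M)$ only calls $P(M')$ with $1\le M'<M/2$, so there are no such calls when $M<2$.

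**One move.** Let $s_*\le s\le2^{-8}$. To *move* from $x$ by $s$, first compute a $\xi$-step $x'$ of length $s/m$, with predictor $x$. Then compute a $\xi$-step of length $s$ from $x$, with predictor $p=x+m(x'-x)$. By (2.5), $\|p-x\|\le s$.

Call $(x,s)$ *regular* if

$$\|J_sx-x-m(J_{s/m}x-x)\|\le s/m^2.$$

The first predictor has error at most $s/m$. The second has error at most $2s$ in all cases, and at most $s/m^2+s\xi\le2s/m^2$ if $(x,s)$ is regular. By (2.6) and the choice of $\theta$, the conditional expected cost of the move is at most

$$C_0C_*M^\theta s\Big(\frac5m+3\cdot\mathbf 1_{\{(x,s)\text{ not regular}\}}\Big)+C_1, \tag{2.10}$$

where $C_1$ does not depend on $M$ or $C_*$.

**The schedule.** Divide $[0,1]$ into $2^8$ equal intervals, of depth $0$. Start from $x=0$ and process these intervals from left to right. An interval $I$ is processed as follows.

- If $I$ has depth $K$, move by $|I|$.
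- Otherwise toss an independent coin. With probability $\alpha$, move by $|I|$. With probability $1-\alpha$, split $I$ into $k^3$ equal intervals of the next depth, and process them from left to right.

The lengths $s_i$ of the moves add up to $1$, and there are at most $1/s_*$ moves. By (2.4) and (2.5), the final residual is at most

$$\prod_i(1+s_i)^{-1}+2\xi/s_*\le e^{-0.99}+\tfrac18<\tfrac12.$$

So the answer is always correct.

**Irregular moves are rare.** Call a processed interval $I$ *bad* if $(x,|I|)$ is not regular, where $x$ is the current point when its processing begins. Let $v_I\in B_X$ be the difference quotient of the computed path over $I$. For a split interval $I$ with parts $I'$, put

$$E_I=\sum_{I'}|I'|\,|v_{I'}|^2-|I|\,|v_I|^2\ge0.$$

The sum of the $E_I$ over all split intervals telescopes, and is at most $1$.

Suppose $I$ is split and the $v_{I'}$ have mutual distances at most $k^{-3}$. Apply Lemma 2.5 with $s=|I|$, for $\sigma=s$ and for $\sigma=s/m$. This gives

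$$\|J_sx-x-m(J_{s/m}x-x)\|\le25(m+1)s/k\le s/m^2,$$

so $I$ is not bad. By (2.9), every bad split interval therefore has $E_I\ge c|I|$. Hence the total length $S_0$ of the bad split intervals is at most $1/c$, for every outcome of the coins.

Let $S_1$ be the total length of the bad intervals of depth less than $K$ that are not split. Whether an interval is reached and is bad is decided before its coin is tossed. Therefore

$$\mathbb ES_1=\frac\alpha{1-\alpha}\,\mathbb ES_0\le\frac1m.$$

The moves at depth $K$ have expected total length $(1-\alpha)^K\le1/m$. Summing (2.10), we find that the expected cost is at most

$$\frac{11C_0}m\,C_*M^\theta+C_2\le\tfrac12C_*M^\theta+C_2,\qquad C_2=1+C_1/s_*.$$

The choice $C_*=2C_2$ closes the induction. □

We can now prove the semilocal result.

**Theorem 2.7.** *For all $\kappa\ge1$, $0\le\delta\le1$ and $0<\varepsilon\le1/2$, there is a method that approximates the zero of every $F\in\mathcal K(\kappa,\delta)$ within $\varepsilon$ at cost at most*

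$$C\kappa^\theta\ell(\kappa)\log(2/\Delta)+C\ell(1/\varepsilon) \tag{2.11}$$

*in each of the following cases.*

(a) *$X$ is arbitrary, $\theta=1/2$, and the method is deterministic.*

(b) *$X$ satisfies (2.7), $\theta=q/(2q+1)$, and the method is deterministic.*

(c) *$X$ is superreflexive, $\theta<1/2$ is given by Proposition 2.6, and the method is randomized.*

*The constant $C$ depends only on $X$ and its norm.*

*Proof.* Consider first any $G\in\mathcal K(\kappa,d)$ with $d>0$. It belongs to $\mathcal S(d/2,\kappa)$ on $\overline U(0,1-d/2)$. Suppose that

$$\|w\|\le1-\tfrac{15}{16}d,\qquad \|G(w)\|\le r\le\tfrac1{16}d^2. \tag{2.12}$$

Then $\overline U(w,6r/d)\subset\overline U(0,1-d/2)$, so a halving with parameter $4\kappa r/d^2\le\kappa$ is possible. By (2.2), its result is within $d/16$ of the zero of $G$, whose norm is at most $1-d$. The result therefore satisfies (2.12) with $r/2$ in place of $r$.

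Now put

$$\sigma_j=(31/32)^j,\qquad F_j=F-\sigma_jF(0),\qquad d_j=(\delta^2+2\eta\sigma_j)^{1/2}.$$

Then $F_j\in\mathcal K(\kappa,d_j)$. We construct points $w_j$ with

$$\|w_j\|\le1-\tfrac{15}{16}d_j,\qquad \|F_j(w_j)\|\le\tfrac1{32}d_j^2,$$

starting from $w_0=0$. Given $w_j$, we have

$$\|F_{j+1}(w_j)\|\le\tfrac1{32}(d_j^2+\eta\sigma_j)\le\tfrac3{64}d_j^2\le\tfrac1{16}d_{j+1}^2.$$

So (2.12) holds for $F_{j+1}$, and one solution of $P(\kappa)$ gives $w_{j+1}$.

Stop at the first $j$ with $\sigma_j\le\Delta^2/512$. This takes $O(\log(2/\Delta))$ stages. Since $\|F(w_j)\|\le d_j^2/32+\eta\sigma_j\le17d_j^2/32$, (2.1) gives $\|w_j-x^\star\|\le2d_j$. If $\delta\le\varepsilon/4$, this is at most $\varepsilon$, and we return $w_j$.

Otherwise $\Delta\le4\delta$, so $\sigma_j\le\delta^2/32$ and $\|F(w_j)\|\le\delta^2/16$. Thus (2.12) holds for $F$ with $d=\delta$. Apply halvings to $F$ for as long as the parameter exceeds $1$. The parameters are at most $\kappa,\kappa/2,\kappa/4,\dots$, so the costs are bounded by a geometric series. By Lemma 2.2, $O(\ell(1/\varepsilon))$ Newton steps then reduce the residual to $\varepsilon\delta^2/(4\kappa)$. By (2.2), the error is at most $\varepsilon$.

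Propositions 2.4 and 2.6 now give (2.11). □

**Remark 2.8.** All evaluation points lie in the open unit ball, where $F'$ is invertible. The methods therefore have the form (1.2). If $\delta>0$ and $\varepsilon\le\delta$, the last phase has $z_n=0$ and converges quadratically. Using only the damped Newton solver for $P(M)$ would give the exponent $1$ in (2.11).

## 3. Lower bounds

Fix a randomized method and an integer $n\ge1$. Interrupt the method after $n$ evaluations, and let it return $0$ if it has not finished. If it finishes early, add idle evaluations. We regard its output as its $(n+1)$-st point. If this output has error greater than $\varepsilon$ with probability at least $1/2$ for some admissible $F$, then the original method has cost at least $n/2$.

The hard operators depend on lists $\mathbf z=(u_j,f_j)_{0\le j\le m}$ in $B_X\times B_{X^*}$, where $m\ge n+1$. The truncation $\mathbf z|j$ is obtained by replacing all pairs of index greater than $j$ by $(0,0)$.

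**Lemma 3.1.** *Let $\omega>0$ and $\gamma=\omega/(2m)$. Let $F_{\mathbf z}\in\mathcal K(\kappa,\delta)$ be defined for a family of lists that is closed under truncation. Assume that, for all lists in the family and $1\le j\le n$,*

$$|f_i(x)|<\omega\ \text{ for all } i\ge j\quad\Longrightarrow\quad F_{\mathbf z}=F_{\mathbf z|j}\ \text{ near } x. \tag{3.1}$$

*For $1\le j\le n+1$, let $x_j$ be the $j$-th point of the method applied to $F_{\mathbf z|(j-1)}$. Suppose that*

$$\mathbb E\,f_i(x_j)^2\le\gamma^2\qquad(1\le j\le n+1,\ \ j\le i\le m). \tag{3.2}$$

*Then, with probability at least $3/4$, the output $\hat x$ for $F_{\mathbf z}$ satisfies $|f_i(\hat x)|<\omega$ for all $i>n$.*

*Proof.* By Chebyshev's inequality, with probability at least $3/4$ we have $|f_i(x_j)|<\omega$ for all the pairs in (3.2). Fix a seed in this event. We show by induction on $j$ that the first $j$ points for $F_{\mathbf z|l}$ are $x_1,\dots,x_j$ whenever $l\ge j-1$.

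The first point does not depend on the operator. Suppose the claim holds for $j\le n$, and let $l\ge j$. For $i\le j$, both $F_{\mathbf z|l}$ and $F_{\mathbf z|j}$ agree with $F_{\mathbf z|i}$ near $x_i$, by (3.1). The two runs thus receive the same answers, and both choose $x_{j+1}$ next. Taking $l=m$ gives $\hat x=x_{n+1}$. □

We use the following theorem of James [8]; see also [12]. If $X$ is not superreflexive, there is $\vartheta>0$ such that for every $k$ one can find $a_1^k,\dots,a_k^k\in B_X$ and $b_1^k,\dots,b_k^k\in B_{X^*}$ with

$$b_i^k(a_j^k)=\vartheta\quad(i\le j),\qquad b_i^k(a_j^k)=0\quad(i>j). \tag{3.3}$$

The next lemma builds such a system while hiding each new functional from the method.

**Lemma 3.2.** *Let $X$ be non-superreflexive, $m\ge1$ and $0<\gamma<1$. For $1\le j\le m$, let an arbitrary rule assign a strongly measurable random point $x_j:\Omega\to B_X$ to each list $(u_i,f_i)_{0\le i<j}$ in $B_X\times B_{X^*}$. Then there is a list $(u_j,f_j)_{0\le j\le m}$ in $B_X\times B_{X^*}$ with*

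$$f_i(u_j)\ge1-\gamma\ \ (i\le j),\qquad |f_i(u_j)|\le\gamma\ \ (i>j),\qquad \mathbb E\,f_i(x_j)^2\le\gamma^2\ \ (i\ge j\ge1).$$

*Proof.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $W$ and $Z$ be the ultrapowers of $X$ and $X^*$ (see [7]). Under the pairing $\langle f,u\rangle=\lim_{\mathcal U}f^k(u^k)$, each embeds isometrically in the dual of the other. So $W$ is a closed subspace of $Z^*$, and $B_W$ is weak\* dense in $B_{Z^*}$ by the bipolar theorem.

We first check that $W\ne Z^*$. Let $a_j\in W$ and $b_i\in Z$ be given by (3.3), with undefined terms set to zero. Define $\Psi\in Z^*$ by $\Psi(f)=\lim_{j,\mathcal U}\langle f,a_j\rangle$. Suppose that $\Psi=w=(w^k)\in W$. Then $\langle b_i,w\rangle=\vartheta$ for every $i$. Let $i(k)$ be the largest $i\le k$ with $b_i^k(w^k)>\vartheta/2$, or $1$ if there is none. Then $i(k)\to\infty$ along $\mathcal U$. The element $b=(b^k_{i(k)})$ annihilates every $a_j$, so $\Psi(b)=0$. But $\langle b,w\rangle\ge\vartheta/2$, a contradiction.

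Riesz's lemma now provides $\Phi\in Z^*$ with $\|\Phi\|=1$ and $\operatorname{dist}(\Phi,W)>1-\gamma$. Consider the convex set

$$Q=\{f\in B_Z:\Phi(f)>1-\gamma\}.$$

For each $w\in W$, the norm of $\Phi$ on $\ker w$ equals $\operatorname{dist}(\Phi,\mathbb Rw)>1-\gamma$. Hence

$$Q\cap\ker w\ne\emptyset\qquad(w\in W). \tag{3.4}$$

We choose $f_j\in Q$ and $u_j\in B_W$ recursively, with representatives $f_j^k\in B_{X^*}$ and $u_j^k\in B_X$. Suppose this has been done for the indices below $j$. In each coordinate $k$, the rules give random points $x_1^k,\dots,x_j^k$. Let $\mathcal H$ be the ultrapower of the Hilbert space $\mathbb R^j\oplus L^2(\Omega)^j$, and define $V:Z\to\mathcal H$ by

$$Vf=\Big(\big(f^k(u_i^k)\big)_{0\le i<j},\ \big(f^k(x_i^k)\big)_{1\le i\le j}\Big)_k.$$

For $g=((\alpha_i^k),(g_i^k))_k\in\mathcal H$, the functional $f\mapsto(Vf,g)$ belongs to $W$. Indeed, it is represented by the bounded sequence

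$$\sum_i\alpha_i^ku_i^k+\sum_i\mathbb E(g_i^kx_i^k).$$

By (3.4), no $g$ strictly separates $0$ from the convex set $V(Q)$. Since $\mathcal H$ is a Hilbert space, $0$ lies in the closure of $V(Q)$. Choose $f_j\in Q$ with $\|Vf_j\|<\gamma$. By weak\* density, choose $u_j\in B_W$ with $\langle f_i,u_j\rangle>1-\gamma$ for all $i\le j$.

At the end we have finitely many strict inequalities between limits along $\mathcal U$. They hold simultaneously in some coordinate $k$, and that coordinate gives the required list. □

**Theorem 3.3.** *There is an absolute constant $c>0$ such that every non-superreflexive real Banach space satisfies*

$$N_X(\kappa,\delta,\varepsilon)\ge c\min\Big\{\Big(\frac\kappa{\log2\kappa}\Big)^{1/2},\frac1\Delta\Big\}-1.$$

*Proof.* It suffices to prove $N_X\ge n/2$ whenever $2000n^2\log(n+2)\le\kappa$ and $16n\Delta\le1$. The idea is to transplant the scalar majorizing iteration onto a curve in $X$ whose directions are revealed one at a time.

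**The operator.** Put $m=n+1$, $d=1/(8n)$, $\omega=d^2/5$, and

$$h(t)=\tfrac12(1-d^2+t_+^2),\qquad t_0=0,\qquad t_j=1-4d+8(j-1)d^2\quad(1\le j\le m),$$

where $t_+=\max\{t,0\}$. Then $t_m=1-3d$. For $t\ge0$,

$$h(t)-t=\tfrac12\big((1-t)^2-d^2\big), \tag{3.5}$$

so $h(t_j)<t_{j+1}$ for $1\le j\le n$.

Given a list $\mathbf z$, define a continuous path $v:\mathbb R\to B_X$ as follows. It equals $u_0$ for $t\le t_1$, passes affinely from $u_{j-1}$ to $u_j$ on $[t_j,t_j+\omega]$ for $1\le j\le m$, and is constant on the remaining intervals. Set $\Gamma(t)=\int_0^tv(s)\,ds$.

Let $\phi$ vanish on $(-\infty,\omega]$, let $\phi'$ rise affinely from $0$ to $1$ on $[\omega,2\omega]$, and let $\phi'=1$ afterwards. Then $t-2\omega\le\phi(t)\le t_+$. With $\beta=\omega^{-1}\log(n+2)$, put

$$\psi(x)=-\frac1\beta\log\sum_{j=0}^m\exp\big(-\beta[t_j+\phi(f_j(x))]\big).$$

This smoothed minimum satisfies

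$$0\le\min_j\,[t_j+\phi(f_j(x))]-\psi(x)\le\omega. \tag{3.6}$$

Its derivative is $\sum_j\pi_j(x)\phi'(f_j(x))f_j$, where $\pi(x)$ is a probability vector with $\|\pi(x)-\pi(y)\|_1\le2\beta\|x-y\|$. So $\|\psi'\|\le1$, and $\psi'$ is $(2\beta+1/\omega)$-Lipschitz. Define

$$F_{\mathbf z}=I-T,\qquad T=\Gamma\circ h\circ\psi.$$

**Admissibility.** The term $j=0$ in (3.6) shows that $\psi(x)\le\|x\|$. Hence $\|T(0)\|\le(1-d^2)/2$. Since

$$T'(x)y=\psi(x)_+\,\big(\psi'(x)y\big)\,v\big(h(\psi(x))\big),$$

we have $\|T'(x)\|\le\|x\|$. On $B_X$, the Lipschitz constant of $T'$ is at most $1+2\beta+3/\omega\le\kappa$. As $\delta\le d$, it follows that $F_{\mathbf z}\in\mathcal K(\kappa,\delta)$ for every list.

Suppose $1\le j\le n$ and $|f_i(x)|<\omega$ for all $i\ge j$. Near $x$, the function $\psi$ does not depend on these functionals, and $\psi\le t_j$. So $h\circ\psi<t_{j+1}$ there. On $(-\infty,t_{j+1}]$, the curve $\Gamma$ involves only $u_0,\dots,u_j$. This proves (3.1).

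**The zero.** Apply Lemma 3.2 with $\gamma=\omega/(2m)$ and with the points $x_j$ of Lemma 3.1. For the resulting list, $f_j(v(s))\ge-\gamma$ for all $s$, and $f_j(v(s))\ge1-\gamma$ for $s\ge t_j+\omega$. For $0\le t\le1$, this and (3.6) give

$$f_j(\Gamma(t))\ge t-t_j-2\omega,\qquad \psi(\Gamma(t))\ge t-5\omega=t-d^2.$$

The zero of $F_{\mathbf z}$ is $x^\star=\Gamma(t^\star)$, where $t^\star=h(\psi(x^\star))\in[0,1]$. Therefore

$$t^\star\ge h(t^\star-d^2)\ge h(t^\star)-d^2.$$

By (3.5), $t^\star\ge1-2d$, and hence $f_m(x^\star)\ge d-2\omega$.

By Lemma 3.1, $f_m(\hat x)<\omega$ with probability at least $3/4$. In that event,

$$\|\hat x-x^\star\|\ge d-3\omega>d/2\ge\varepsilon.\qquad\square$$

**Theorem 3.4.** *Let $X$ be an infinite-dimensional real $L^q$ space with $2<q<\infty$, and let $\theta=q/(2q+1)$. Alternatively, let $X=C[0,1]$ and $\theta=1/2$. Then*

$$N_X(\kappa,\delta,\varepsilon)\ge c\min\{\kappa^\theta,1/\Delta\}-1,$$

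*where $c>0$ depends only on $q$ in the first case and is absolute in the second.*

*Proof.* For $C[0,1]$ put $q=\infty$. In both cases there is a biorthogonal sequence $(e_l,e_l^*)$ such that, for all finitely supported $(\alpha_l)$ and all $x\in X$,

$$\Big\|\sum_l\alpha_le_l\Big\|=\|\alpha\|_q,\qquad \|(e_l^*(x))_l\|_q\le\|x\|,\qquad e_l^*(x)\to0.$$

In $L^q$, take disjointly supported unit vectors and their norming functionals. In $C[0,1]$, take unit vectors supported on disjoint intervals, with $e_l(a_l)=1$ and $e_l(b_l)=-1$, and put $e_l^*(x)=(x(a_l)-x(b_l))/2$.

Let $m=2n$. We use lists of distinct pairs $(e_l,e_l^*)$, and their truncations.

**The operator.** Put

$$d=\frac1{40n},\qquad D=c_qd,\qquad a=D(2n)^{-1/q},\qquad \omega=\frac a{16n}.$$

For $0\le t\le1$, let $b(t)=(1-d)t$ and $\rho(t)=(2D)^q(1-b(t))^{1-q}$, with $\rho=0$ if $q=\infty$. For finite $q$,

$$\int_0^1\rho\le\frac{(2c_q)^qd^2}{(q-2)(1-d)}.$$

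So we can fix $c_q\in(0,1/2]$, independent of $n$, such that $\int_0^1\rho\le d^2$. Then $0\le\rho\le d$, and $|\rho'|\le q-1$ for finite $q$.

Let $\phi(0)=0$, where $\phi'$ vanishes outside $(\omega,a+\omega)$, equals $1$ on $[2\omega,a]$, and is interpolated affinely in between. Then $0\le\phi\le a$, and $\phi(t)\ge t-2\omega$ for $t\le a$. Writing $t=f_0(x)_+$, define $F_{\mathbf z}=I-T$ by

$$S(x)=au_1+\sum_{j=1}^{m-1}\phi(f_j(x))\,u_{j+1},$$

$$T(x)=\Big(\frac{1-d^2}2+\int_0^ts(1-\rho(s))\,ds\Big)u_0+(1-d)\,t^2S(x).$$

Property (3.1) holds because $\phi$ vanishes on $(-\infty,\omega]$.

**Admissibility.** We have $\|T(0)\|\le(1-d^2)/2$, $\|S\|\le D$ and $\|S'\|\le1$, and $S'$ is $(1/\omega)$-Lipschitz. So $T'$ has Lipschitz constant at most $C_qn^{2+1/q}$ on $B_X$.

For $y\in X$, put $y_0=|f_0(y)|$ and $y_1=\|(f_j(y))_{j\ge1}\|_q$. For finite $q$,

$$\|T'(x)y\|^q\le t^q\big[(1-\rho)^qy_0^q+(2Dy_0+by_1)^q\big].$$

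Convexity of the $q$-th power, with weights $1-b$ and $b$, gives $(2Dy_0+by_1)^q\le\rho y_0^q+by_1^q$. Hence $\|T'(x)\|\le t\le\|x\|$. For $q=\infty$, the same bound follows from $2D+b\le1$.

Thus $F_{\mathbf z}\in\mathcal K(\kappa,\delta)$ if $\kappa\ge C_qn^{2+1/q}$ and $\Delta\le D/8$. We assume both inequalities.

**The zero.** By dominated convergence, $\mathbb E\,e_l^*(x)^2\to0$ for every random point $x$ of $B_X$. So the pairs can be chosen one after another to satisfy (3.2).

The coordinate $t^\star=f_0(x^\star)\in[0,1]$ satisfies $t^\star\ge\frac12(1-d^2+t^{\star2})-d^2$. Hence $t^\star\ge1-2d$, and

$$\lambda:=(1-d)\,t^{\star2}\ge1-5d=1-\frac1{8n}.$$

The other coordinates satisfy $f_1(x^\star)=\lambda a$ and $f_{j+1}(x^\star)=\lambda\phi(f_j(x^\star))$. They lie in $[0,a]$, and each is at least the preceding one minus $a/(4n)$. So $f_j(x^\star)\ge a/2$ for $1\le j\le2n$.

By Lemma 3.1, with probability at least $3/4$ the last $n$ of these coordinates are smaller than $\omega$ at $\hat x$. In that event,

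$$\|\hat x-x^\star\|>n^{1/q}a/4\ge D/8\ge\varepsilon.$$

Therefore $N_X\ge n/2$. Taking the largest $n$ allowed by the two assumed inequalities proves the theorem. □

## 4. Special cases and applications

**Corollary 4.1.** *Let $X$ be a real Banach space.*

(a) *We have $\theta(X)\le1/2$, and $\theta(X)<1/2$ if and only if $X$ is superreflexive.*

(b) *Let $\theta=1/2$ if $X$ is not superreflexive, and let $\theta=q/(2q+1)$ if $X$ is an infinite-dimensional $L^q$ space with $2<q<\infty$. In these cases $\theta(X)=\theta$, and*

$$c\min\Big\{\Big(\frac\kappa{\log2\kappa}\Big)^\theta,\frac1\Delta\Big\}-1\le N_X(\kappa,\delta,\varepsilon)\le C\min\Big\{\kappa^\theta\ell(\kappa),\frac1\Delta\Big\}\log\frac2\varepsilon.$$

*The constants do not depend on $\kappa$, $\delta$ or $\varepsilon$, and a deterministic method achieves the upper bound.*

*Proof.* Combine Lemma 2.1 and Theorem 2.7 with Theorems 3.3 and 3.4. □

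In the spaces of part (b), the better of two methods is thus optimal up to logarithmic factors for all data satisfying (1.6). One is the modified Newton method and the other is the method of Theorem 2.7.

**Example 4.2.** The integral equations in [1, Section 3] are posed in $C[0,1]$. Whenever (1.3)–(1.6) hold, Theorem 2.7(a) solves them with no restriction on $L\eta$. By Theorem 3.4, no rule for choosing $z_n$ in (1.2) from evaluations of $F$ and $F'$ improves the exponent $1/2$ on the whole class in this space. A particular equation may of course be easier.

**Example 4.3.** For $1<p<\infty$, every closed subspace of $L^p$ satisfies (2.7) with $q=\max\{2,p\}$ (see [12]). This includes the Sobolev spaces $W^{k,p}$ with their usual $p$-sum norms. Theorem 2.7(b) gives the exponent $2/5$ for $p\le2$, and $p/(2p+1)$ for $p\ge2$.

**Example 4.4.** Systems of equations are often posed in $L^2\times L^2$ with the norm $\max\{\|u\|_2,\|v\|_2\}$. This norm is not strictly convex, so Theorem 2.7(b) does not apply. The space is superreflexive, and Theorem 2.7(c) gives an exponent below $1/2$ with the hypotheses imposed in this norm.

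**Application 4.5** (accretive equations and contractions). Let $G\in\mathcal S(\mu,L)$ on $X$. For instance, take $G=I-T$, where $T$ is a contraction with ratio $1-\mu$ and $T'$ is $L$-Lipschitz. Suppose the starting point is within distance $D$ of the zero. By Lemma 2.3 and Propositions 2.4 and 2.6, the residual $\tau\mu^2/L$ is reached at cost at most

$$C(LD/\mu)^\theta\,\ell(LD/\mu)+C\ell(1/\tau),$$

where $\theta$ and the type of method are as in Theorem 2.7.

The proof of that theorem also shows that $N_X(M,0,1/M)$ is at most $C\log(2M)$ times the cost of any solver of $P(M)$, for $M\ge2$. Hence the table of Section 1 also holds for the exponent of the optimal cost of $P(M)$.

**Remark 4.6.** (a) Property (3.1) is an equality on a neighborhood. The lower bounds therefore remain true if each evaluation reveals the whole germ of $F$ at the chosen point.

(b) The exponent produced by Proposition 2.6 is very close to $1/2$, and its constants are large. That method is not meant for computation. We do not know whether randomization can be removed from it.

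(c) We have not closed the logarithmic gaps, and we claim no matching lower bound in $L^p$ for $1<p\le2$.
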